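# TailSketch: Estimating Similarity of Skewed Streaming Multisets in Optimal Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data streams are often skewed, and a similarity sketch should gain accuracy from the skew. The main theorem of SimiSketch [1] concerns two multisets in which $k$ items carry all but an $\varepsilon$ fraction of the mass. It estimates their Jaccard similarity to within about $4\varepsilon$ using $\Theta(k^2)$ counters. We present TailSketch, a linear sketch that achieves error $\varepsilon/\sqrt{k}$ using $O(k)$ counters. More generally, it achieves error $\gamma\varepsilon$ with probability $1-\delta$ using

$$O\Big(k+\frac{k\log(1/\delta)}{\log(2k)}+\frac{\log(1/\delta)}{\gamma^2}\Big)$$

counters of logarithmic width, whatever the size of the universe. Its error depends only on the tail of the *difference* between the multisets. For this guarantee, on sufficiently long streams over a sufficiently large universe, we prove a lower bound in bits that matches all three terms. The known guarantees for $\ell_1$ sketches do not improve with skew, and sparse recovery needs a logarithmic number of counters per significant item. TailSketch avoids that cost because it does not identify the significant items.

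## 1 INTRODUCTION

### 1.1 Background and Motivation

Comparing two traffic traces or two text collections amounts to comparing multisets whose items arrive one occurrence at a time. Usually a few items account for most of the occurrences.

Dong et al. [1] exploit this in SimiSketch. Suppose that $k$ items cover a $1-\varepsilon$ fraction of each multiset. Their Theorem 3.5 states that one array of $l$ counters estimates the Jaccard similarity with error below $2\varepsilon+2\varepsilon/(1-\varepsilon)$, with probability at least $l!/((l-k)!\,l^k)$.

This bound loses in two places. It asks that no two significant items collide, which requires $l=\Omega(k^2)$. It also counts all of the remaining mass as error. One could locate the significant items and sketch the rest separately, but locating them costs a logarithmic factor. We determine the optimal memory up to a constant factor.

### 1.2 Our Proposed Solution

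Let $a,b$ be the multiplicity vectors of multisets $A,B$, each of cardinality at most $M$. Let $T_k(x)$ be the $\ell_1$ norm of $x$ after its $k$ entries of largest magnitude are removed. For $k\ge1$, $0<\gamma\le1$ and $0<\delta\le1/3$, TailSketch guarantees

$$\Pr\left[\,|\hat J-J_{AB}|\le\gamma\,\frac{T_k(a-b)}{|A\cup B|}\,\right]\ge1-\delta \tag{1}$$

with $O(m)$ counters (Theorem 3.10), where

$$m:=k+\frac{k\log(1/\delta)}{\log(2k)}+\frac{\log(1/\delta)}{\gamma^2}. \tag{2}$$

Under the hypothesis of [1], the error in (1) is at most $2\gamma\varepsilon$. When $\gamma,\delta\le1/100$ and $M$ and the universe are large enough, every sketch satisfying (1) needs $\Omega(m\log M)$ bits (Theorem 4.2). This matches the memory of TailSketch.

The task reduces to estimating $\|a-b\|_1$, and we build the estimator from two simple versions. The *Cauchy version* finds the noise scale and estimates the norm with each entry softly capped at that scale. The *label version* hashes items into buckets and estimates the mass of each bucket, with typical error at the noise scale however large the significant items are. It uses a constant number of counters per bucket, but it is biased. The *formal version* corrects the bias on samples of buckets and adds the two contributions.

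Section 2 gives the problem and earlier work. Sections 3.1 and 3.2 present the simple versions, Section 3.3 combines them, and Section 3.4 optimizes the failure probability. Section 4 proves the lower bound and compares the guarantees.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Problem Statement

Items belong to $[n]$, and $A,B$ are not both empty. Their Jaccard similarity is

$$J_{AB}=\frac{|A\cap B|}{|A\cup B|}=\frac{\sum_i\min(a_i,b_i)}{\sum_i\max(a_i,b_i)}.$$

The two streams are sketched separately, in one pass, with shared hash functions. As in the analysis of [1], hash functions are fully random and are not counted as memory. Our lower bound allows the same. Logarithms are to base 2 unless written $\ln$, and hidden constants are absolute unless stated otherwise.

Put $x=a-b$, $D=\|x\|_1$ and $N=|A|+|B|$. Then $|A\cup B|=(N+D)/2$ and $J_{AB}=(N-D)/(N+D)$. For $\hat D\ge0$ and $\hat J=(N-\hat D)/(N+\hat D)$, subtraction gives

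$$|\hat J-J_{AB}|=\frac{|\hat D-D|}{|A\cup B|}\cdot\frac{N}{N+\hat D}. \tag{3}$$

One counter per stream gives $N$, so it suffices to estimate $D$ within $\gamma T_k(x)$. All our counters are linear. We therefore subtract the two sketches and work with the sketch of $x$.

### 2.2 Existing Solutions

*2.2.1 Consistent sampling.* MinHash [2] and weighted MinHash [3] achieve additive error $\eta$ with $O(\eta^{-2})$ samples. The weighted version takes each item's total multiplicity as input, which an item stream does not supply directly.

*2.2.2 $\ell_1$ sketches.* Indyk [4] and Kane, Nelson and Woodruff [5] estimate $D$ within $\gamma\|x\|_1$ using $O(\gamma^{-2}\log(1/\delta))$ counters. This is the case $k=0$ of our problem, for which the bound is optimal [5, 6]. Jayaram and Woodruff [7] shorten the counters when cancellation is bounded.

The closest algorithms to ours are those of Nelson and Woodruff [8] and Kane, Nelson, Porat and Woodruff [9]. They find the heavy items and estimate the heavy and light contributions separately. Their guarantees are stated relative to $\|x\|_1$, and they spend at least logarithmically many counters per heavy item. A tail analysis of those constructions would retain this overhead.

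*2.2.3 Sparse recovery and skew.* With $O(k\log(n/k))$ counters one can recover $x$, and hence $D$, with error $O(T_k(x))$ [10]. Recovery requires that many counters [11]. For the related task of estimating the tail norm, Li, Lin and Woodruff [12] note that shrinking the universe first gives $O(k\log k)$ counters. Cormode and Muthukrishnan [13] use skew to improve point queries and $\ell_2$ estimation.

### 2.3 Sketching Algorithms

*2.3.1 Cauchy array.* Choose a hash function $h:[n]\to[K]$ and independent standard Cauchy variables $C_i$, and store $Y_v=\sum_{h(i)=v}C_ix_i$ for $v\in[K]$ [4, 8]. Given $h$, the $Y_v$ are independent Cauchy variables with scales $F_v=\sum_{h(i)=v}|x_i|$. Thus, for $\theta>0$,

$$\mathbb E[\cos(Y_v/\theta)\mid h]=e^{-F_v/\theta},\qquad \Pr[|Y_v|>\theta\mid h]=\tfrac2\pi\arctan(F_v/\theta). \tag{4}$$

Bucket sums of nonnegative weights are negatively associated, and they remain so when one monotone function is applied to each. Such variables have nonpositive covariances and satisfy Hoeffding's inequality [14]. Let $\varphi(y)$ be $\cos(y/\theta)$ or $\mathbb 1\{|y|>\theta\}$. Applying Hoeffding's inequality first given $h$, and then to the monotone conditional means in (4), yields

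$$\Pr\Big[\Big|\frac1K\sum_v\varphi(Y_v)-\mathbb E\varphi(Y_1)\Big|>z\Big]\le4e^{-Kz^2/8}. \tag{5}$$

To store the array, we clip each $C_i$ to $[-MK,MK]$ and round it to a multiple of $1/(MK)$. Since $x$ is integral and $\|x\|_1\le2M$, with probability $1-O(1/K)$ nothing on its support is clipped. Every stored counter is then within $1/K$ of $Y_v$. We include this event in the failure probabilities below.

*2.3.2 Median table.* This is a count sketch [15] without signs. In each of several independent rows, keys are hashed into $l$ slots, and a slot stores the sum of its keys' values. A key's estimate is the median of its slots. Our values are vectors, so medians are taken coordinatewise. The symbol $\|\cdot\|$ without a subscript denotes the maximum norm.

## 3 THE TAILSKETCH

Throughout, $K$ is a multiple of 32 that exceeds a sufficiently large absolute constant. Define

$$\omega_\theta(z)=\min(|z|/\theta,1)\quad(\theta>0),\qquad \omega_0(z)=\mathbb 1\{z\ne0\},\qquad W(\theta)=\sum_i\omega_\theta(x_i).$$

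The function $W$ is nonincreasing. Different components use independent randomness unless we say otherwise.

### 3.1 Simple version #1: The Cauchy Version

We keep two Cauchy arrays of length $K$. The first selects a scale $\tau$ at query time; a similar step for $\ell_2$ tails appears in [16]. Let $\theta'$ be $1/K$ plus the $(K/8)$-th largest magnitude among its stored counters. Set $\tau=\theta'$ if $\theta'\ge1$, and $\tau=0$ otherwise.

**Lemma 3.1.** With probability $1-O(1/K)$,

$$W(\tau)\le K\qquad\text{and}\qquad \tau\le64\,T_{K/32}(x)/K. \tag{6}$$

*Proof.* Let $\theta^*$ be the $(K/8)$-th largest $|Y_v|$, let $T=T_{K/32}(x)$, and let $p(\theta)=\Pr[|Y_1|>\theta]$. For $z\ge0$ we have

$$\tfrac12(1-e^{-z})\le\tfrac2\pi\arctan z\le\min(z,1),\qquad 1-e^{-z}\ge(1-1/e)\min(z,1).$$

Also $\mathbb Ee^{-F_1/\theta}=\prod_i\big(1-(1-e^{-|x_i|/\theta})/K\big)$. Hence (4) gives

$$\tfrac12\big(1-e^{-(1-1/e)W(\theta)/K}\big)\le p(\theta)\le W(\theta)/K.$$

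If $T=0$, at most $K/32$ counters are nonzero, so $\theta^*=0$. Otherwise $W(32T/K)\le K/32+K/32$, so $p(32T/K)\le1/16$. By (5), $\theta^*\le32T/K$ with probability $1-e^{-\Omega(K)}$.

If $x$ has at most $K$ nonzero entries, then $W(\theta^*)\le K$ trivially. Otherwise, by continuity, $W(\theta)=K$ for some $\theta>0$, and then $p(\theta)>0.23$. By (5), with probability $1-e^{-\Omega(K)}$ we have $\theta^*>\theta$, and so $W(\theta^*)\le K$.

Finally, $\theta^*\le\theta'\le\theta^*+2/K$. If $\theta'\ge1$, then $\theta^*\le\tau\le2\theta^*$. If $\theta'<1$, then $W(0)=W(\theta^*)$ because $x$ is integral. Both cases give (6). □

For Lemmas 3.2–3.8, fix $\tau\in\{0\}\cup[1,\infty)$ satisfying (6), and write $w_i=\omega_\tau(x_i)$. For a set $S$ of items, put $F_S=\sum_{i\in S}|x_i|$ and $W_S=\sum_{i\in S}w_i$. Call $i$ *heavy* if $|x_i|>\tau$ and *light* otherwise. There are at most $K$ heavy items, and every light item has $|x_i|=\tau w_i$.

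When $\tau>0$, we split the absolute value as

$$|z|=f(z)+g(z),\qquad f(z)=\tau(1-e^{-|z|/\tau}).$$

We estimate the bounded part $\sum_if(x_i)$ with the log-cosine estimator of [5], applied to the stored counters $\tilde Y_v$ of the second array:

$$\hat L=-\tau K\ln\max\Big\{\frac1K\sum_v\cos(\tilde Y_v/\tau),\ e^{-2}\Big\}.$$

**Lemma 3.2.** If $\tau>0$ and $\lambda\ge1$, then $|\hat L-\sum_if(x_i)|=O(\tau\sqrt{K\lambda})$ with probability at least $1-4e^{-\lambda}-O(1/K)$.

*Proof.* Let $\phi_i=f(x_i)/\tau\le w_i$. By (4), $\mu:=\mathbb E\cos(Y_1/\tau)=\prod_i(1-\phi_i/K)$. We have $\sum_i\phi_i\le K$, and $y\le-\ln(1-y)\le y+y^2$ on $[0,1/2]$. It follows that $\mu\ge e^{-2}$ and

$$\Big|-\tau K\ln\mu-\sum_if(x_i)\Big|\le\tau.$$

By (5), with the stated probability the stored average is within $\sqrt{8\lambda/K}+1/(K\tau)$ of $\mu$. The claim follows because $\ln\max\{\cdot,e^{-2}\}$ is $e^2$-Lipschitz and $\tau\ge1$. □

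### 3.2 Simple version #2: The Label Version

We now hash items into $K$ *buckets* with a fresh function $h$, and estimate the mass $F_v$ of every bucket $v$.

**Rationale:** Give each item a random geometric label. If one item dominates a bucket, the weighted average of the labels reveals the leading digits of its label. A larger item reveals more digits. So the item can either be subtracted accurately from a table keyed by those digits, or it is small enough to be treated as noise there. Each later table only has to repair the few remaining collisions, and can be much smaller.

Reading a position from a ratio of measurements is used in [17], and repairing errors with shrinking tables is used in [18]. Here an item's label only has to be read far enough to separate it from the other heavy items.

**Parameters.** Put

$$t_r=2^{10\cdot2^r},\qquad \sigma_r=\tau t_r^8,\qquad \beta_r=Kt_r^{-80},$$

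so that $t_{r+1}=t_r^2$. Let $R$ be the least index with $\beta_R<1$. Then $t_R\le K^{1/40}$ and $R=O(\log\log K)$.

Each item has a label $u_i\in[0,1]^{480}$. Every coordinate has $5\cdot2^R$ base-4 digits after the point, chosen independently and uniformly from $\{0,1\}$. The *round-$r$ prefix* of $u_i$ keeps the first $5\cdot2^r$ digits of each coordinate. A label is within $1/(3t_r)$ of its prefix, and distinct prefixes are at least $1/t_r$ apart.

A *round-$r$ cell* is a pair consisting of a bucket and a round-$r$ prefix. It contains the items with that bucket and prefix. There are $Kt_r^{240}$ such cells, and each is partitioned into its *children* in round $r+1$. The value of a cell $c$ is

$$Z_c=\sum_{i\in c}x_i(1,u_i)\in\mathbb R^{481}.$$

**Update.** For $0\le r\le R$, store the values of the round-$r$ cells in a median table with 3840 rows of length $l_r$. We take $l_0=t_0K$, and $l_r=\lceil K/t_r\rceil$ for $r\ge1$. The tables do not depend on $\tau$. They have $O(K)$ counters in total, and an update changes $O(\log\log K)$ of them.

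**Query.** Start with the prediction $P_c=0$ for every round-0 cell. In round $r$:

1. Subtract the predictions from table $r$. Estimate each residual $Z_c-P_c$ by the median, and add $P_c$ back to obtain $\hat Z_c$.
2. Set $\tilde Z_c=\hat Z_c$ if $\|\hat Z_c\|>2\sigma_r$, and $\tilde Z_c=0$ otherwise.
3. For each bucket $v$, let $I_{v,r}$ be the closed interval with center $\sum_{c\text{ in }v}\|\tilde Z_c\|$ and radius $5\sigma_rt_r$.
4. If $r<R$, write $\tilde Z_c=(y,z)$ with $y\in\mathbb R$. Give the prediction $\tilde Z_c$ to the child of $c$ whose prefix is nearest to $z/y$, or to any child if $y=0$. The other children receive prediction zero.

Finally, for each $v$, take the least $r$ for which $I_{v,r}\cap\dots\cap I_{v,R}$ is nonempty. Let $\hat F_v$ be any point of this intersection. This selection rule is Lepski's [19].

We will use the following consequence of Chebyshev's inequality. If $t\ge2$ and $X$ is stochastically dominated by a binomial variable of mean at most $Kt^{-240}$, then

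$$\Pr[X>Kt^{-80}/2]\le16t^{-80}/K. \tag{7}$$

**Lemma 3.3.** Let $t\ge2^{10}$ and $\sigma\ge0$. Store at most $Kt^{240}$ fixed vectors $E_c$ in a median table with 3840 rows of length $l$. Suppose that $\sum_c\omega_\sigma(\|E_c\|)\le l/t$. With probability at least $1-32t^{-80}/K$, at most $Kt^{-80}$ of the estimates have error greater than $\sigma$.

*Proof.* Order the keys, and give key $c$ the weight $\omega_\sigma(\|E_c\|)$. A row *blocks $c$ from the left* if the earlier keys in the slot of $c$ have total weight at least $1/2$. In any row, at most $2l/t$ slots carry that much weight. Given the hash values of all earlier keys, the probability that at least 960 rows block $c$ from the left is therefore at most

$$\binom{3840}{960}(2/t)^{960}\le(8e/t)^{960}\le t^{-480}.$$

So (7) applies to the number of such keys. Reversing the order gives the same bound for blocking from the right.

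Every other key is unblocked in more than half of the rows. In such a row, the other keys in its slot have total weight below 1, so their vectors sum to a vector of norm at most $\sigma$. The median then has error at most $\sigma$. □

Call a round-$r$ cell *failed* if $\|\hat Z_c-Z_c\|>\sigma_r$, and *crowded* if it contains at least two heavy items. A cell that is neither is *good*. Let $\Lambda_c$ be the sum of $|x_i|$ over the light items of $c$, so that $\Lambda_c\le\sigma_rW_c$.

**Lemma 3.4.** Every good round-$r$ cell $c$ satisfies

$$\big|\,\|\tilde Z_c\|-F_c\,\big|\le5\sigma_rW_c. \tag{8}$$

If $r<R$, it also satisfies

$$\sum_{c'\text{ child of }c}\|Z_{c'}-P_{c'}\|\le112\,t_{r+1}\sigma_rW_c. \tag{9}$$

*Proof.* Put $e_c=\|\tilde Z_c-Z_c\|$. If step 2 keeps the estimate, then $e_c\le\sigma_r<\|Z_c\|$. Otherwise $e_c=\|Z_c\|\le3\sigma_r$. In both cases,

$$e_c\le\min(3\sigma_r,F_c)\le\sum_{i\in c}\min(3\sigma_r,|x_i|)\le3\sigma_rW_c.$$

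Since $c$ has at most one heavy item, $F_c-2\Lambda_c\le\|Z_c\|\le F_c$. This proves (8).

Now put $t=t_{r+1}$ and $\xi=e_c+\Lambda_c\le4\sigma_rW_c$. If $c$ has no heavy item, the sum in (9) is at most $\Lambda_c+\|\tilde Z_c\|\le2\xi$. Otherwise let $i$ be its heavy item. Then $\tilde Z_c=(y,z)$ is within $\xi$ of $x_i(1,u_i)$.

If $|x_i|\le13t\xi$, the sum is at most $F_c+\|\tilde Z_c\|\le2|x_i|+2\xi\le28t\xi$.

If $|x_i|>13t\xi$, then $|y|>12t\xi$ and $\|z-yu_i\|\le2\xi$. Hence $\|z/y-u_i\|<1/(6t)$, and $z/y$ is at distance less than $1/(2t)$ from the round-$(r+1)$ prefix of $u_i$. Step 4 therefore selects the child containing $i$, and the sum is at most $\xi+\Lambda_c\le2\xi$.

In every case the sum is at most $28t\xi$, which proves (9). □

**Lemma 3.5.** With probability $1-O(1/K)$, every round $r$ has at most $\beta_r$ failed cells and at most $\beta_r$ crowded cells.

*Proof.* Order the heavy items. Let $X_r$ count those that fall in the round-$r$ cell of an earlier heavy item. Each does so with conditional probability at most $t_r^{-240}$. By (7), with probability $1-O(1/K)$ we have $X_r\le\beta_r$ for all $r$. Fix buckets and labels with this property. Round $r$ then has at most $\beta_r$ crowded cells, containing at most $2\beta_r$ heavy items in total.

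The predictions in round $r$ do not depend on the hash functions of table $r$. By Lemma 3.3 and a union bound over the rounds, it suffices to prove

$$\sum_c\omega_{\sigma_r}(\|Z_c-P_c\|)\le l_r/t_r \tag{10}$$

whenever the earlier rounds meet their bounds on failed cells. For $r=0$, the left side is at most $W(\tau)\le K=l_0/t_0$.

Suppose that round $r$ has at most $\beta_r$ failed cells, and put $t=t_{r+1}$. In each cell that is not good, set aside the children containing a heavy item and the child selected in step 4. This sets aside at most $3\beta_r$ children of crowded cells and at most $2\beta_r$ children of other failed cells. The remaining children of such a cell $c$ have total residual norm at most $\Lambda_c\le\sigma_rW_c$.

Together with (9), this bounds the total residual norm of all children not set aside by $112t\sigma_rK$. Since $\sigma_r=\sigma_{r+1}/t^4$, the left side of (10) in round $r+1$ is at most

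$$5Kt^{-40}+112Kt^{-3}\le Kt^{-2}\le l_{r+1}/t.$$

This also holds when $\tau=0$, since the children not set aside then have zero residual. □

**Lemma 3.6.** With probability $1-O(1/K)$,

$$\sum_ve^{W_v}\le7K\qquad\text{and}\qquad\sum_v(\hat F_v-F_v)^4=O(K\tau^4). \tag{11}$$

*Proof.* For $s\ge0$,

$$\mathbb Ee^{sW_v}=\prod_i\Big(1+\frac{e^{sw_i}-1}{K}\Big)\le\exp(e^s-1).$$

So $\sum_ve^{W_v}$ has mean below $6K$. Its variance is $O(K)$ by negative association. Chebyshev's inequality gives the first claim. Since $7e^{-t}\le t^{-80}$ for $t\ge2^{10}$, at most $\beta_r$ buckets then have $W_v>t_r$.

By (8), $F_v\in I_{v,r}$ unless $W_v>t_r$, or $v$ contains a failed round-$r$ cell, or $v$ contains a crowded round-$r$ cell. On the event of Lemma 3.5, each of these exceptions affects at most $\beta_r$ buckets. In round $R$ there are no exceptions, because $\beta_R<1$.

Let $r_v$ be the least index such that $F_v\in I_{v,r}$ for all $r_v\le r\le R$. The selection rule places $\hat F_v$ in $I_{v,r_v}$, so $|\hat F_v-F_v|\le10\tau t_{r_v}^9$. At most $3\beta_r$ buckets have $r_v=r+1$. Therefore

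$$\sum_v(\hat F_v-F_v)^4\le10^4\tau^4\Big(Kt_0^{36}+\sum_r3Kt_r^{-80}\,t_r^{72}\Big)=O(K\tau^4).\qquad\square$$

### 3.3 Formal version

If $\tau=0$, then (11) gives $\sum_v\hat F_v=D$, and we output this sum. Assume from now on that $\tau>0$. The bucket errors may add up to order $K\tau$, whereas we want order $\sqrt K\,\tau$.

By Lemma 3.2, it remains to estimate $\sum_vG_v$, where $G_v=\sum_{h(i)=v}g(x_i)$. Fix an outcome of the label version satisfying (11), and put

$$\Delta_v=|\hat F_v-G_v|/\tau,\qquad V_v=1+W_v^8+\Delta_v^4.$$

Since $|F_v-G_v|\le\tau W_v$, we have $\sum_vV_v=O(K)$.

A *probe of size $s$* for bucket $v$ consists of seven independent arrays of $s$ counters. Each array hashes the items of $v$ and stores the plain sums of their $x_i$. At query time, each array reports the sum of $g$ over its counters. The probe returns the median report, clipped to $[\hat F_v-\tau s,\ \hat F_v+\tau s]$.

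**Lemma 3.7.** A probe of size $s$ estimates $G_v$ with mean squared error $O(\tau^2V_v/s^2)$.

*Proof.* The derivative $g'(z)=\operatorname{sign}(z)(1-e^{-|z|/\tau})$ is bounded by 1 in magnitude and is $(1/\tau)$-Lipschitz. Hence

$$|g(y+z)-g(y)-g(z)|=\Big|\int_0^z\big(g'(y+u)-g'(u)\big)\,du\Big|\le2|z|\,\omega_\tau(y). \tag{12}$$

In one array, let $X$ be the sum of $w_iw_{i'}$ over unordered pairs of items that share a counter. Then $\mathbb EX\le W_v^2/(2s)$. If $X<1$, each counter has at most one heavy item. Add the items of a counter one at a time, starting with the heavy item if there is one. Every later item has $|x_i|=\tau w_i$. By (12) and the subadditivity of $\omega_\tau$, the array's report is within $2\tau X$ of $G_v$.

For $0<z\le1$, Markov's inequality now shows that a report errs by more than $\tau z$ with probability at most $W_v^2/(sz)$. Let $\tau U$ be the absolute error of the median. At least four reports must err for the median to err, so

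$$\Pr[U>z]\le35\big(W_v^2/(sz)\big)^4\qquad(0<z\le1).$$

If $\Delta_v\le s$, the clipping interval contains $G_v$. The probe's error is then at most $\tau\min(U,2s)$, and

$$\mathbb E\min(U,2s)^2\le\int_0^12z\Pr[U>z]\,dz+4s^2\Pr[U>1]\le\frac{36W_v^4+140W_v^8}{s^2}.$$

If $\Delta_v>s$, the squared error is at most $\tau^2(\Delta_v+s)^2\le4\tau^2\Delta_v^4/s^2$. □

A probe costs $O(s)$ counters, while its squared error falls as $s^{-2}$. We can therefore correct the bias with multilevel Monte Carlo [20] at a geometrically summable cost. Woodruff, Xie and Zhou [21] recently used such telescoping to reduce bias in norm estimation.

Let $j^*$ be the least integer with $4^{j^*}\ge\sqrt K$. For $j\ge1$, write $G_{v,j}$ for the output of a probe of size $4^j$, and set $G_{v,0}=\hat F_v$. Before the stream, for each $1\le j\le j^*$, sample $n_j=\lceil K/8^j\rceil$ buckets uniformly with replacement. Give each sample its own probes for $G_{v,j}$ and, if $j>1$, for $G_{v,j-1}$. Our estimators are

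$$\hat G=\sum_v\hat F_v+\sum_{j=1}^{j^*}\frac K{n_j}\sum_{v\text{ sampled at level }j}(G_{v,j}-G_{v,j-1}),\qquad \hat D=\max\{0,\hat L+\hat G\}.$$

The probes use at most $14\sum_jn_j4^j=O(K)$ counters. An update changes at most $14\sum_jn_j/K=O(1)$ of them in expectation.

**Lemma 3.8.** For $1\le\lambda\le\sqrt K$, we have $|\hat G-\sum_vG_v|=O(\tau\sqrt{K\lambda})$ with probability at least $1-2e^{-\lambda}-O(K^{-1/20})$.

*Proof.* By Lemma 3.7, $\mathbb E(G_{v,j}-G_v)^2=O(\tau^2V_v16^{-j})$ for $j\ge1$. This also holds for $j=0$, since $\Delta_v^2\le V_v$. The expectations telescope to $\mathbb E\hat G=\sum_v\mathbb EG_{v,j^*}$. Thus the bias is

$$O\Big(\tau4^{-j^*}\sum_v\sqrt{V_v}\Big)=O(\tau\sqrt K).$$

The sampled terms are independent. Those of level $j$ have total variance

$$\frac{K^2}{n_j}\cdot O(\tau^216^{-j})=O(K\tau^22^{-j}).$$

By clipping, each has magnitude at most $8^j\cdot2\tau4^j=2\tau\,32^j$.

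Apply Bernstein's inequality to the levels with $32^j\le K^{1/4}$. With probability at least $1-2e^{-\lambda}$, their sum deviates from its mean by $O(\tau\sqrt{K\lambda}+\tau K^{1/4}\lambda)=O(\tau\sqrt{K\lambda})$.

The other levels have $2^j>K^{1/20}$, so their total variance is $O(\tau^2K^{19/20})$. By Chebyshev's inequality, their sum deviates by more than $\tau\sqrt K$ with probability $O(K^{-1/20})$. □

**Lemma 3.9.** There is an absolute constant $C_0$ such that, for $K^{-1/40}\le\delta_0\le1/3$, the formal version satisfies

$$|\hat D-D|\le C_0\,T_{K/32}(x)\sqrt{\ln(1/\delta_0)/K}$$

with probability at least $1-\delta_0$.

*Proof.* Take $\lambda=\ln(12/\delta_0)\le\sqrt K$. The failure probabilities in Lemmas 3.1, 3.2, 3.6 and 3.8 sum to at most $\delta_0/2+O(K^{-1/20})$, which is at most $\delta_0$ because $K$ is large. Outside these failures, the output is exact if $\tau=0$ and has error $O(\tau\sqrt{K\lambda})$ otherwise. Now substitute the bound on $\tau$ from (6). □

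### 3.4 Optimization using independent copies

One copy already supports a failure probability that is polynomially small in $k$. A median therefore needs only about $\log(1/\delta)/\log(2k)$ copies.

**Theorem 3.10.** Let $k\ge1$, $0<\gamma\le1$ and $0<\delta\le1/3$, and define $m$ by (2). There is a linear sketch satisfying (1) that uses $O(m)$ counters of $O(\log(mM))$ bits each. An update changes

$$O\Big(\Big(1+\frac{\log(1/\delta)}{\log(2k)}\Big)\log\log(4m)\Big)$$

counters in expectation. A query uses $m^{O(1)}$ real operations and hash evaluations.

*Proof.* Let $C_1\ge16^{40}$ be a sufficiently large constant, and put $\delta_0=\max\{\delta,(C_1k)^{-1/40}\}$. Let $K$ be the least multiple of 32 with

$$K\ge\max\{C_1k,\ C_0^2\gamma^{-2}\ln(1/\delta_0)\}.$$

By Lemma 3.9, one copy has error at most $\gamma T_k(x)$ with probability at least $1-\delta_0$. If $\delta_0=\delta$, this copy suffices, and $K=O(m)$.

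Otherwise $\delta<\delta_0\le1/16$. Take the median of $q$ independent copies, where $q$ is the least odd integer that is at least $4\log(1/\delta)/\log(1/\delta_0)$. The median fails with probability at most $2^q\delta_0^{q/2}\le\delta_0^{q/4}\le\delta$. The number of counters is

$$O(qK)=O\Big(\frac{k\log(1/\delta)}{\log(2k)}+\frac{\log(1/\delta)}{\gamma^2}\Big).$$

In both cases, (3) gives (1).

After rescaling, all sketch coefficients are integers of magnitude at most $(MK)^2$, which bounds the counter width. Each copy changes $O(\log\log K)$ counters per update in expectation. Its query visits at most $Kt_R^{240}\le K^7$ cells per round. □

**Corollary 3.11.** Suppose that some $k$ items carry at least a $1-\varepsilon$ fraction of each of $A$ and $B$. With $O(k)$ counters, $J_{AB}$ can be estimated within $\varepsilon/\sqrt k$ with probability $0.99$. For any fixed $c\ge1$, $O_c(k)$ counters give error $\varepsilon\sqrt{\log(2k)/k}$ with probability $1-(3k)^{-c}$. The sketch does not need to know $\varepsilon$.

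*Proof.* We have $T_k(a-b)\le\varepsilon N\le2\varepsilon|A\cup B|$. Apply Theorem 3.10 with $\gamma=1/(2\sqrt k)$ and with $\gamma=\frac12\sqrt{\log(2k)/k}$, respectively. □

## 4 EVALUATION

We evaluate TailSketch analytically, first against all possible sketches and then against the known guarantees.

### 4.1 Setup

Consider any sketch that compresses $A$ into $s$ bits and satisfies (1) whenever $|A|,|B|\le M$. It need not be linear. Its decoder may see all of $B$ and all of the randomness.

We place independent instances at geometrically increasing scales, as in [5, 11]. An instance has the following ingredients:

- a set $\mathcal X\subset\mathbb Z_{\ge0}^d$ of at least four vectors, each of $\ell_1$ norm $H$;
- a random query $Q\in\mathbb Z_{\ge0}^d$ with $\|Q\|_1\le2H$;
- a number $T$ such that $T_k(X-Q)\le T$ always holds for $X\in\mathcal X$;
- an integer scale ratio $\rho\ge2$.

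**Lemma 4.1.** Suppose that all distinct $X,X'\in\mathcal X$ satisfy

$$\Pr_Q\Big[\,\big|\|X-Q\|_1-\|X'-Q\|_1\big|>4\gamma(T+2H/\rho)\Big]>8\delta. \tag{13}$$

If $L$ is a positive integer with $4H\rho^L\le M$ and $dL\le n$, then $s\ge\frac14L\log|\mathcal X|$.

*Proof.* Draw $X_1,\dots,X_L$ independently and uniformly from $\mathcal X$. Let $a=(\rho X_1,\dots,\rho^LX_L)$, on disjoint blocks of items. Write $S$ for its sketch and $\mathcal R$ for all of the algorithm's randomness.

Fix $j$, and suppose that $S,\mathcal R,X_{j+1},\dots,X_L$ are known. For any query $Q$, run the decoder with

$$b=(0,\dots,0,\rho^jQ,\rho^{j+1}X_{j+1},\dots,\rho^LX_L).$$

Both cardinalities are known and are at most $M$. Moreover,

$$\|a-b\|_1=\rho^j\|X_j-Q\|_1+H\sum_{1\le i<j}\rho^i,\qquad T_k(a-b)\le\rho^j(T+2H/\rho).$$

Clip $\hat J$ to $[0,1]$ and solve for $\hat D\in[0,N]$. By (3), this gives $\|X_j-Q\|_1$ within $2\gamma(T+2H/\rho)$, with probability at least $1-\delta$.

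By Markov's inequality, with probability at least $3/4$ the wrongly answered queries have total probability at most $4\delta$. In that event, (13) shows that $X_j$ is the only member of $\mathcal X$ that fits the answers, to this accuracy, outside a set of queries of probability $4\delta$. So $X_j$ can be recovered with probability at least $3/4$. Fano's inequality gives

$$I(X_j;S\mid\mathcal R,X_{j+1},\dots,X_L)\ge\tfrac34\log|\mathcal X|-1\ge\tfrac14\log|\mathcal X|.$$

By the chain rule, the sum of these quantities over $j$ is at most $s$. □

### 4.2 Lower Bound for All Three Parameters

For ordinary $\ell_1$ estimation, the term $\gamma^{-2}\log(1/\delta)$ is due to Jayram and Woodruff [6]. We include a short proof of it in our setting.

**Theorem 4.2.** Let $k\ge1$ and $0<\gamma,\delta\le1/100$. Suppose that $M\ge m^{10}$ and $n\ge(m+1/\delta)\log M$. Every sketch satisfying (1) uses $\Omega(m\log M)$ bits, even on insertion-only streams. In this range, the optimal memory is therefore $\Theta(m\log M)$ bits.

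*Proof.* Every instance below has $H\le m^2$, $\rho\le9H$ and $d\le m+1/\delta$. Since $m\ge10^4$, we have $4H\rho\le36m^4\le\sqrt M$. Taking $L=\lfloor\log_\rho(M/(4H))\rfloor$ in Lemma 4.1 gives

$$s\ge\frac{\log|\mathcal X|}{8\log\rho}\,\log M. \tag{14}$$

We prove one bound for each term of $m$. For $k\le3$ the last term dominates up to a constant, so the first two cases assume $k\ge4$.

**Number of significant items.** Let $\mathcal X$ consist of all permutations of $(1,\dots,k)$, and let $Q$ be uniform on $\{0,k\}^k$. Take $H=k(k+1)/2$, $T=0$ and $\rho=9H$. The threshold in (13) is below 1. The difference of distances is $\sum_i\pm(X_i-X'_i)$ with independent uniform signs. It is a nonzero integer with probability at least $1/2>8\delta$. Since $\log|\mathcal X|=\Omega(k\log k)$ and $\log\rho=O(\log k)$, (14) gives $s=\Omega(k\log M)$.

**Failure probability.** If $\delta>1/(10k^2)$, the middle term of $m$ is $O(k)$ and is already covered. Otherwise let $d=\lfloor1/(5\delta)\rfloor\ge k^2$. Let $\mathcal X$ consist of the indicator vectors of the $(k-1)$-subsets of $[d]$, and let $Q$ be a uniform standard basis vector. Take $H=k-1$, $T=0$ and $\rho=9H$. The threshold is again below 1, and the distances differ by 2 with probability at least $2/d\ge10\delta$. Also

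$$\log|\mathcal X|\ge(k-1)\log(d/k)=\Omega(k\log(1/\delta)).$$

Thus (14) gives $s=\Omega\big(\frac{k\log(1/\delta)}{\log(2k)}\log M\big)$.

**Accuracy.** Let $\nu$ be the largest integer with $(3/32)^\nu>8\delta$. Then $1\le\nu\le\log(1/\delta)$ and $\nu=\Omega(\log(1/\delta))$. Put $p=\lfloor(50\gamma)^{-2}\rfloor\ge4$ and $H=4\nu p$.

The Gilbert–Varshamov bound gives a code in $\{0,1\}^H$ with distance at least $H/4$ and size at least $2^{0.18H}$. Let $\mathcal X$ consist of the vectors $(y,\mathbf 1-y)$ for codewords $y$. Let $Q=(z,\mathbf 1-z)$ for a uniform $z\in\{0,1\}^H$. Take $T=2H$ and $\rho=2$. The threshold in (13) is $48\gamma\nu p<\nu\sqrt p$.

The difference of distances is twice a sum of at least $\nu p$ independent signs. Split these signs into $\nu$ groups, each of size at least $p$. A group sum $Y$ satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality and symmetry give $\Pr[Y\ge\sqrt p/2]\ge3/32$. Hence the difference is at least $\nu\sqrt p$ with probability at least $(3/32)^\nu>8\delta$. Now (14) gives $s=\Omega(\gamma^{-2}\log(1/\delta)\log M)$.

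The largest of the three bounds is $\Omega(m\log M)$. Theorem 3.10 matches it, since $\log(mM)=O(\log M)$. □

### 4.3 Comparison with Baselines

The table lists the guarantees under the hypothesis of Corollary 3.11, at constant failure probability. The last column considers Zipf-like data, where the $i$-th largest entry of each multiset is an $O(i^{-\alpha})$ fraction of its cardinality for a fixed $\alpha>1$. Such data have $\varepsilon=O(k^{1-\alpha})$ for every $k$. The column gives the number of counters that each guarantee uses to reach additive error $\eta$. Constant factors are omitted.

| Method | Counters | Error | Counters on Zipf-like data |
|---|---|---|---|
| SimiSketch [1, Theorem 3.5] | $k^2$ | $\varepsilon$ | $\eta^{-2/(\alpha-1)}$ |
| $\ell_1$ sketches [4, 5, 9] | $k$ | $1/\sqrt k$ | $\eta^{-2}$ |
| Sparse recovery [10] | $k\log(n/k)$ | $\varepsilon$ | $\eta^{-1/(\alpha-1)}\log n$ |
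| **TailSketch** | $k$ | $\varepsilon/\sqrt k$ | $\eta^{-2/(2\alpha-1)}$ |

For $\alpha=2$, the last column reads $\eta^{-2}$, $\eta^{-2}$, $\eta^{-1}\log n$ and $\eta^{-2/3}$.

## 5 CONCLUSION

TailSketch improves the SimiSketch guarantee from error about $4\varepsilon$ with $\Theta(k^2)$ counters to error $\varepsilon/\sqrt k$ with $O(k)$ counters. In the range of Theorem 4.2, its memory for guarantee (1) is optimal jointly in the number of significant items, the accuracy, the failure probability and the stream length. The result is asymptotic: the constants are very large, the hash functions are assumed fully random, and we report no experiments. Finding a practical construction with the same bounds remains open.
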